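# Minimizing Movement at Unequal Speeds: A Golden-Ratio Threshold for Mobile Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

In mobile facility location, facilities and clients move in a graph until every client shares a vertex with a facility. Friggstad and Salavatipour showed that 2 is the best possible approximation ratio for the maximum movement unless $P=NP$. They also proposed a version of the total movement problem with weighted facilities, which has since been approximated as well as the unweighted one by local search. We show that for the maximum movement, weights make the problem strictly harder. If every facility and client has its own speed, then unless $P=NP$ the best ratio for the completion time is exactly $(3+\sqrt5)/2\approx 2.618$. The previous bounds were 2 and 3. More generally, we determine which pairs of ratios for facilities and clients are achievable, for every prescribed range of relative speeds. If facilities may stop inside edges and all facilities have the same speed, the threshold is instead the largest root of $\rho^3-\rho^2-4\rho+2$, about $2.343$. Both lower bounds come from composing a 3SAT formula with itself.

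## 1 Introduction

Suppose a relief agency has several mobile clinics and must bring a number of patients to them. Some patients walk, others are driven, and the clinics travel at their own pace. Everyone sets off at once, and the agency wants the last meeting to take place as early as possible. A clinic should drive to a slow patient and wait for a fast one. The difficulty is that one clinic may be near patients of both kinds.

Formally, we are given a graph $G(V,E)$ with rational edge lengths and shortest-path distances $d$, a set $F$ of facilities and a set $C$ of clients. Each $u\in F\cup C$ has a start vertex and a rational speed $v_u>0$. A solution sends each facility to a vertex and each client to the nearest facility destination. The *time* of $u$ is the distance it travels divided by $v_u$, and $OPT$ is the least possible maximum time. We call this problem *weighted MM-MFL*.

With equal speeds, this is the minimum maximum movement problem MM-MFL of [6, 8]. In general, setting $w_j=1/v_j$ and $D_i=1/v_i$ makes it the bottleneck form of the weighted total movement objective proposed at the end of [8].

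**Related Works:** Demaine et al. [6] observed that leaving all facilities in place is a 2-approximation for MM-MFL. Friggstad and Salavatipour [8] proved this optimal unless $P=NP$, and gave an 8-approximation for total movement. They pointed out that their rounding needs facilities to be no more expensive to move than clients. Ahmadian, Friggstad and Swamy [1] removed this restriction: their $(3+\epsilon)$-approximation for total movement allows arbitrary facility weights, which they note can model speeds.

For maximum movement with unequal speeds, leaving the facilities in place has unbounded ratio. Making a copy of each vertex for each facility that can reach it in time gives an instance of priority matroid center. For that problem Bajpai et al. [3] give a 3-approximation, building on [5, 9, 11]. The matching hardness of 3 relies on forbidding facilities at client locations, so it does not apply here. To our knowledge, 3 and 2 were the best upper and lower bounds for weighted MM-MFL.

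**Our results:** Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=(3+\sqrt5)/2$.

**Theorem 1.1** *For every $\epsilon>0$, weighted MM-MFL is NP-hard to approximate within $\varphi^2-\epsilon$, even with one facility speed and two client speeds. It has a deterministic polynomial time $\varphi^2$-approximation for arbitrary speeds.*

This is one point of a complete classification. An *$(\alpha,\beta)$-approximation* gives every facility time at most $\alpha\cdot OPT$ and every client time at most $\beta\cdot OPT$. An instance is *$(\lambda,\sigma)$-bounded* if $\lambda\le v_i/v_j\le\sigma$ for all $i\in C$ and $j\in F$. We allow $\sigma=\infty$ and read $1/0$ as $\infty$.

**Theorem 1.2** *Assume $P\ne NP$. Fix rational $0\le\lambda\le\sigma$ with $\sigma>0$, and real algebraic $\alpha\ge0$ and $\beta\ge1$. There is a polynomial time $(\alpha,\beta)$-approximation for $(\lambda,\sigma)$-bounded instances if and only if at least one of the following holds:*

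- *(a) $\beta\ge1+1/\lambda$;*
- *(b) $\beta\ge3$ and $\alpha\ge1$;*
- *(c) $\beta\ge2$ and $\alpha\ge1+\sigma$;*
- *(d) $\beta\ge2$ and $1/\sqrt{\alpha}+1/\beta\le1$.*

*In particular, the best approximation ratio on these instances is*
$$\min\{\,1+1/\lambda,\ \max\{2,1+\sigma\},\ \varphi^2\,\}.$$

The algorithms for (a)–(c) use known methods. The algorithm for (d) and the lower bounds above 2 are new. The case $\lambda=\sigma=1$ is the result of [6, 8]. For $\lambda<1$, the threshold exceeds 2 exactly when $\sigma>1$, that is, when a facility can be more expensive to move than a client. So the restriction noticed in [8] marks a real change in complexity for maximum movement.

The increase persists in the *edge model*, where a destination may be any point of an edge. Let $\rho^*\approx2.3429$ be the largest root of $\rho^3-\rho^2-4\rho+2$.

**Theorem 1.3** *In the edge model with equal facility speeds and arbitrary client speeds, there is a polynomial time $\rho^*$-approximation, and achieving $\rho^*-\epsilon$ is NP-hard for every $\epsilon>0$. For arbitrary facility speeds there is a polynomial time algorithm with ratio $(\sqrt{33}-1)/2<2.373$.*

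Our construction also gives a lower bound for total movement when distances are raised to a large power.

**Theorem 1.4** *There is an absolute constant $c>0$ such that, for every sufficiently large integer $p$, it is NP-hard to approximate*
$$\min\ \sum_{j\in F}w_j\,d(j,z_j)^p+\sum_{i\in C}D_i\min_{j\in F}d(i,z_j)^p$$
*within $c\,\varphi^{2p}$. Here the minimum is over destinations $z_j\in V$, and the weights $w_j$ and demands $D_i$ are part of the input.*

By comparison, the standard reduction from maximum coverage [10] gives only order $2^p$ when facilities may be placed on clients. See [2] for a discussion of this distinction.

**Remark:** Hardness above 2 needs both two client speeds and many facilities. Ratio 2 is achievable in polynomial time if all clients have the same speed, and in time $|F|!\cdot\mathrm{poly}$ in general (Section 2.4).

Sections 2 and 3 give the algorithms for the vertex and edge models. Section 4 contains the lower bounds.

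## 2 A $\varphi^2$-Approximation Algorithm

Fix $\beta\ge2$ and write $\theta=\beta-1$. We give an $(\alpha,\beta)$-approximation with
$$\alpha=(1+1/\theta)^2=\left(\frac{\beta}{\beta-1}\right)^2,$$
which is the boundary of region (d). For $\beta=\varphi^2$ we have $\theta=\varphi$ and $\alpha=\varphi^2$.

### 2.1 Outline of the Algorithm

The optimum equals $d(u,z)/v_u$ for some $u\in F\cup C$ and $z\in V$. We try these values $T$ in increasing order and return the first solution with times at most $\alpha T$ and $\beta T$. It suffices to show that the algorithm succeeds for $T=OPT$.

Let $r_u=Tv_u$ be the *range* of $u$. Facility $j$ is a *candidate* of client $i$ if some destination lies within $r_j$ of $j$ and within $r_i$ of $i$. In that case $d(i,j)\le r_i+r_j$. The facility serving $i$ in an optimal solution is a candidate of $i$.

We select well-separated clients, called *leaders*, and move a distinct candidate onto each. All other facilities stay. The selection follows Plesník's greedy rule [11], with a second rule that ensures no leader is much faster than any of its candidates.

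### 2.2 Selection of Leaders

Process the clients in nondecreasing order of range. For client $i$:

1. If some leader $h$ has $d(i,h)\le\beta r_i$, discard $i$.
2. Otherwise, if $i$ has a candidate $j$ with $r_j\le\theta r_i$ that is not a candidate of any leader chosen so far, discard $i$. We say that $i$ *relies on* $j$.
3. Otherwise, make $i$ a leader.

**Lemma 2.1** *If $h$ is the first leader that has $j$ as a candidate, then $r_h<r_j/\theta$. If a client relies on $j$, then $j$ is never a candidate of a leader.*

**Proof.** If $r_j\le\theta r_h$, rule 2 would have discarded $h$. Now suppose $i$ relies on $j$. A first leader $h$ with candidate $j$ would come after $i$. Then $r_h\ge r_i\ge r_j/\theta$, contradicting the first statement. □

**Lemma 2.2** *If $j$ is a candidate of a leader $i$, then $d(i,j)\le(1+1/\theta)^2r_j$.*

**Proof.** Let $h$ be the first leader with candidate $j$. If $h=i$, then $r_i<r_j/\theta$. Otherwise, since rule 1 did not discard $i$,
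$$\beta r_i<d(i,h)\le r_i+2r_j+r_h<r_i+(2+1/\theta)r_j .$$
In both cases $r_i<(2/\theta+1/\theta^2)r_j$. The lemma follows from $d(i,j)\le r_i+r_j$. □

### 2.3 Matching Leaders to Facilities

If leader $h$ precedes leader $i$, then $d(i,h)>2r_i\ge r_i+r_h$. So an optimal solution serves different leaders by different facilities. Hence the leaders can be matched to distinct candidates. Compute such a matching and move each matched facility to its leader.

Lemma 2.2 bounds the facility times by $\alpha T$. A client discarded by rule 1 is within $\beta r_i$ of a leader. If client $i$ relies on $j$, then $j$ has not moved by Lemma 2.1, and $d(i,j)\le r_i+r_j\le\beta r_i$. This establishes (d) and the upper bound in Theorem 1.1.

### 2.4 The Remaining Cases

For (a), move no facility. Every client $i$ has a candidate $j$ within $r_i+r_j\le(1+1/\lambda)r_i$.

For (b) and (c), select leaders with $\beta=2$ and without rule 2, and match them as above.

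- For (b), send each matched facility to a vertex within range of both itself and its leader, as in [3]. Every client $i$ then travels at most $3r_i$.
- For (c), send each matched facility $j$ onto its leader $h$. It travels at most $r_j+r_h\le(1+\sigma)r_j$, and every client $i$ travels at most $2r_i$.

We also prove the Remark. Suppose all clients have range $r$. Leave in place the facilities with $r_j\le r$. Every client with such a candidate is served within $2r$. Apply method (c) to the other clients. Their candidates have $r_j>r$, so each travels at most $2r_j$.

For few facilities we use the branching familiar from $k$-center [4]. Take a client $i$ of least range that is not within $2r_i$ of an already placed facility. Branch over its unplaced candidates $j$. Place $j$ at its start if $r_j\le r_i$, and on $i$ otherwise. Either way $j$ travels at most $2r_j$.

Consider the branch that always picks the facility serving $i$ in a fixed optimal solution. Once $j$ is placed, every optimal client $i'$ of $j$ with $r_{i'}\ge r_i$ is within $2r_{i'}$ of it. So $j$ is never needed again, and this branch succeeds after at most $|F|$ steps.

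## 3 Improving the Ratio in the Edge Model

This section proves the upper bounds in Theorem 1.3.

There are still polynomially many possible values of $OPT$. The best meeting point for a facility and its clients is either a vertex, or a point of an edge that two of them reach simultaneously from opposite ends. In this model, $j$ is a candidate of $i$ exactly when $d(i,j)\le r_i+r_j$.

Take $\alpha=\beta=1+\theta$ with $1<\theta<2$. A facility $j$ matched to a leader $h$ moves along a shortest path until it reaches $h$ or has traveled $\beta r_j$. It ends within $\max\{0,r_h-\theta r_j\}$ of $h$.

We assign each leader an *offset* $o_h$ and replace the test in rule 1 by
$$d(i,h)+o_h\le\beta r_i .$$
Lemma 2.1 is unaffected. It suffices to show that every leader $h$ and each of its candidates $j$ satisfy
$$\max\{0,r_h-\theta r_j\}\le o_h\le(\theta-1)r_h. \tag{1}$$
The left inequality ensures that clients discarded by rule 1 are served in time. The right inequality gives $d(i,h)>\beta r_i-(\theta-1)r_h\ge2r_i$ for any leader $i$ after $h$, so the matching exists.

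**Equal facility speeds.** Scale so that all facility ranges are 1. Let $\theta=\rho^*-1$, which satisfies
$$\frac{2+1/\theta}{\theta}=\frac{\theta}{2-\theta}. \tag{2}$$
Set $o_h=\max\{0,r_h-\theta\}$, so the left inequality of (1) holds. The first leader with a given candidate has range less than $1/\theta$, and hence offset 0. The proof of Lemma 2.2 therefore applies unchanged. By (2), every leader has $r_h<\theta/(2-\theta)$. This rearranges to $r_h-\theta<(\theta-1)r_h$, proving (1).

**Arbitrary facility speeds.** Let $\theta=(\sqrt{33}-3)/2$, so that $\theta^2=3(2-\theta)$. Set $o_h=(\theta-1)r_h$. Let $j$ be a candidate of a leader $i$, and let $h$ be the first leader with candidate $j$. Either $h=i$ and $r_i<r_j/\theta$, or
$$\beta r_i<d(i,h)+o_h\le r_i+2r_j+\theta r_h<r_i+3r_j.$$
In both cases $r_j>\theta r_i/3$. Thus $r_i-\theta r_j<(1-\theta^2/3)r_i=(\theta-1)r_i$, proving (1). □

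## 4 Hardness Results

Let $\psi$ be a 3SAT formula with variables $y_1,\dots,y_n$ and $m$ clauses, each on three distinct variables. We use $\psi$ at two scales. If it is unsatisfiable, slow clients force a facility to leave home in each of $n$ blocks. The homes that are vacated define a truth assignment, and a clause falsified by that assignment strands a fast client.

### 4.1 The Construction

The instance $I(\psi,s,q)$ has rational parameters $s,q>0$.

**Stars and teams.** For each of the $2n$ literals, create a *team* of $n$ stars. Each star has a center, holding one facility of speed 1, and three arms of length 1. The $k$th star of a team has two *inner leaves*, labeled $y_k$ and $\neg y_k$, and one *outer leaf*.

**Inner clients.** For each variable $x$ and each ordered pair $(A,B)$ of clauses, possibly equal, create a client of speed $s$. Join it by edges of length $s$ to six inner leaves:

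- the three leaves of team $x$ labeled by the literals of $A$;
- the three leaves of team $\neg x$ labeled by the literals of $B$.

The teams $x$ and $\neg x$, together with these $m^2$ clients, form *block* $x$.

**Outer clients.** A *clause triple* consists of three stars, one from each of the teams $\ell_1,\ell_2,\ell_3$, where $\ell_1\vee\ell_2\vee\ell_3$ is a clause. For each of the $mn^3$ clause triples, create a client of speed $q$. Join it to the three outer leaves by edges of length $q$.

Following the edges out of a vertex gives three facts.

- **(F1)** A facility must travel at least $1+q$ to reach a vertex outside its block.
- **(F2)** The only vertices at distance less than $\min\{3s,\,1+s\}$ from an inner client are among its six leaves and the inner clients adjacent to those leaves.
- **(F3)** The only vertices at distance less than $\min\{3q,\,q+2+s\}$ from an outer client are among its three stars and the outer clients adjacent to those stars.

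**Lemma 4.1** *If $\psi$ is satisfiable, then $OPT\le1$.*

**Proof.** Fix a satisfying assignment. In the team of each false literal, move every facility to the inner leaf of its star whose label is true. This serves all inner clients of that block in time 1. In the team of each true literal, move every facility to its outer leaf. Every clause triple contains such a star, so all outer clients are served in time 1. □

**Lemma 4.2** *Suppose $\psi$ is unsatisfiable, $\beta=1+\theta<3$, and*
$$\alpha<1+q,\qquad \theta s<1,\qquad \theta q<2+s. \tag{3}$$
*Then no solution has all facility times at most $\alpha$ and all client times at most $\beta$.*

**Proof.** Suppose there is such a solution. By (F1), every facility ends in its own block. We claim that every block has an empty star.

Otherwise, some block has exactly one facility in each of its $2n$ stars and none on its inner clients. Each of its two teams defines an assignment, in which $y_k$ is true exactly when the team's leaf labeled $y_k$ is occupied. A leaf whose label is false under its team's assignment is unoccupied. Let $A$ and $B$ be clauses falsified by the two assignments. All six leaves of the inner client $(A,B)$ are unoccupied. By (F2) its time exceeds $\beta$, which proves the claim.

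For each variable, choose one of its two literals whose team has an empty star, and declare that literal false. Some clause is falsified, so some clause triple consists of empty stars. No facility is on an outer client. By (F3), the outer client of this triple has time greater than $\beta$, a contradiction. □

### 4.2 Completing the Classification

**Proof of Theorem 1.2.** Section 2 shows that each of (a)–(d) is sufficient. Suppose all four fail, and let $\theta=\beta-1$. Since (a) fails, $\theta\lambda<1$. So there is a positive rational $s\in[\lambda,\sigma]$ with $\theta s<1$.

*Case 1: $\alpha<1$.* Take a path $j,z,i$ with edge lengths 1 and $s$. Put a facility of speed 1 at $j$ and a client of speed $s$ at $i$. Then $OPT=1$. In time $\alpha$ the facility cannot move, and the client needs time $1+1/s>\beta$. So the required solution does not exist.

*Case 2: $\beta<2$.* We rescale the vertex cover reduction of [8]. Given a graph and an integer $k$, join $k$ facilities of speed 1 to all its vertices by edges of length 1. Replace each edge of the graph by a client of speed $s$, joined to both endpoints by edges of length $s$.

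A vertex cover of size $k$ gives $OPT\le1$. Conversely, $\beta s<\min\{2s,1+s\}$, so a client with time at most $\beta$ has a facility at its own vertex or at one of its endpoints. Any such solution yields a vertex cover of size at most $k$.

*Case 3: $\alpha\ge1$ and $\beta\ge2$.* Since (b), (c) and (d) fail,
$$\beta<3,\qquad \alpha-1<\sigma,\qquad \alpha-1<(2+1/\theta)/\theta.$$
If $\sigma<1/\theta$, take $s=q=\sigma$. Otherwise $\lambda<1/\theta\le\sigma$, and we choose rationals $q$ and then $s$ with
$$\max\{\lambda,\alpha-1\}<q<\min\left\{\sigma,\frac{2+1/\theta}{\theta}\right\},\qquad \max\{\lambda,\theta q-2\}<s<\frac1\theta .$$
Both intervals are nonempty. With either choice, $I(\psi,s,q)$ is $(\lambda,\sigma)$-bounded and satisfies (3). By Lemmas 4.1 and 4.2, an $(\alpha,\beta)$-approximation decides whether $\psi$ is satisfiable.

Finally, for $\alpha=\beta=\rho\ge2$, condition (d) reads $(\rho-1)^2\ge\rho$, that is, $\rho\ge\varphi^2$. This gives the stated ratio. □

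**Proof of Theorem 1.1.** The algorithm is in Section 2. For the lower bound, apply Case 3 with $\lambda=0$, $\sigma=\infty$ and $2\le\alpha=\beta<\varphi^2$. □

### 4.3 Hardness in the Edge Model

In this model a facility can help inner clients without going all the way to one of them. We add a third scale, which forces some facilities farther from home.

**Proof of Theorem 1.3 (lower bound).** It suffices to consider ratios $\rho=1+\theta$ with $2.3<\rho<\rho^*$. For these, the left side of (2) exceeds the right side. So there are rationals $q$ and $s$ with
$$(2-\theta)q>\theta,\qquad \theta q<2+s,\qquad 0.7<s<1/\theta. \tag{4}$$
Put $t=8/5$. Since $1.3<\theta<1.35$, we also have
$$\min\{t,q\}>\theta>s,\qquad (2-\theta)t>s,\qquad \theta t<2+(2-\theta)s. \tag{5}$$

*Construction.* A *module* is a copy of $I(\psi,s,q)$ without its outer clients, in which each star has $n$ additional arms of length 1. These end in *middle leaves*, indexed by the variables. Create a module $M(\ell,y)$ for every literal $\ell$ and variable $y$.

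Split the stars of $M(\ell,y)$ into two *halves*. The half $H(\ell,y)$ consists of the teams of unnegated literals, and $H(\ell,\neg y)$ consists of the other teams. Each half contains one team from every block. Add two kinds of clients.

- **Middle clients, of speed $t$.** Choose any variables $x,y,y'$, a clause triple of $M(x,y)$ and a clause triple of $M(\neg x,y')$. Create a client joined by edges of length $t$ to the middle leaves indexed $y'$ in the first triple and those indexed $y$ in the second. Middle clients that share a leaf thus belong to the same pair of modules.
- **Outer clients, of speed $q$.** Choose any clause $\ell_1\vee\ell_2\vee\ell_3$ and any clauses $A_1,A_2,A_3$. For each $k\in\{1,2,3\}$ and each literal $\ell'$ of $A_k$, choose a star of $H(\ell_k,\ell')$. Create a client joined to the nine outer leaves by edges of length $q$.

The instance has polynomial size.

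*Satisfiable formulas.* Fix a satisfying assignment. To send a team *inward* is to move its facilities to the inner leaves with true labels.

- If $\ell$ is false, then in each $M(\ell,y)$ send the teams of false literals inward. The teams of true literals are left to serve middle clients.
- If $\ell$ is true, let $\ell'$ be the true literal of $y$. Send the half $H(\ell,\ell')$ to its outer leaves and the other half inward.

Every block sends one team inward, so all inner clients are served in time 1. So is every outer client, since some $\ell_k$ is true and some literal of $A_k$ is true.

A facility can occupy only one of its $n$ middle leaves, however, and all $n$ are needed. **We therefore complete the construction by replicating each module $n$ times**, giving modules $M(\ell,y,y')$, one for each index $y'$. A star of $M(\ell,y,y')$ keeps only the middle leaf indexed $y'$. The middle clients now join $M(x,y,y')$ to its *partner* $M(\neg x,y',y)$, and every module has exactly one partner.

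For each $x$, the partner pairs form an $n\times n$ array. We will show that in the unsatisfiable case one module of each pair has an empty star. This does not force a whole row or column of such modules, so the outer clients must be chosen differently as well. We use the following theorem of Guruswami and Lee [12], which also lets us discard the array indexing.

> For some constant $K$, there is a polynomial time reduction from 3SAT to $K$-uniform hypergraphs with the following properties. If the formula is satisfiable, the vertices can be 4-colored so that every hyperedge contains all four colors. If it is unsatisfiable, every 4-coloring has a monochromatic hyperedge.

The instance used in the rest of the proof, which replaces the indexed one above, is as follows. Let $\mathcal H$ be the hypergraph obtained from $\psi$.

- For each vertex $u$ of $\mathcal H$, take two partner modules. Every star has **one** middle leaf. Number the four halves of these two modules $H(u,1),\dots,H(u,4)$.
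- For every clause triple of one module and every clause triple of its partner, create a middle client of speed $t$. Join it to the six middle leaves by edges of length $t$.
- For every hyperedge $e$, every color $a\in\{1,2,3,4\}$ and every choice of one star from $H(u,a)$ for each $u\in e$, create an outer client of speed $q$. Join it to the $K$ outer leaves by edges of length $q$.

*Completeness.* Suppose $\psi$ is satisfiable, and fix a coloring in which every hyperedge has all four colors. If $u$ has color $a$, send $H(u,a)$ to its outer leaves and the other half of that module inward. In the partner module, send the teams of false literals inward and the teams of true literals to their middle leaves.

Every block has an inward team. Every clause triple of the partner module contains an occupied middle leaf. Every hyperedge has a vertex of each color. So all clients are served in time 1.

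*Soundness.* Suppose $\psi$ is unsatisfiable and some solution has all times at most $\rho$. By (5), no facility reaches a middle or outer client. Each facility therefore ends in its own module or inside an edge leaving it.

The *zone* of a star consists of the points at distance less than $1+s$ from its center, together with the interiors of its edges to outer clients. Zones are pairwise disjoint. Call a module *full* if all its zones are occupied. In a full module each zone holds exactly one facility, and no other facility lies in the module or on an edge leaving it.

A star of a full module is *stretched* if its facility lies on an edge to an inner client, at distance at least $(2-\theta)s$ from the leaf.

**Step 1: a full module has a clause triple of stretched stars.** Suppose one of its blocks has no stretched star. The *branch* of an inner leaf consists of its arm without the center, together with the interiors of its edges to clients. Let each team set $y_k$ true exactly when the branch of its leaf $y_k$ is occupied. As in Lemma 4.2, some inner client has six unoccupied branches.

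Since $\rho s<\min\{3s,1+s\}$, every other point this client can reach is of one of two kinds:

- an inner client, which holds no facility;
- a point on an edge to an inner client, at distance at least $3s-\rho s=(2-\theta)s$ from the leaf, which holds no facility because no star of the block is stretched.

This is a contradiction, so every block has a stretched star. For each variable, declare false a literal whose team contains one. A falsified clause gives the triple.

**Step 2: two partner modules are not both full.** Otherwise, take the middle client on two triples from Step 1, and consider a shortest path from it to a facility.

If the path passes through the center of one of the client's six stars, its length is at least $t+2+(2-\theta)s$. This exceeds $\rho t$ by (5).

If not, it must pass through another middle client, because the middle arms and middle edges of the six stars are unoccupied. A facility on a middle edge of a full module is within $s$ of the leaf. So the path has length at least $3t-s$, which also exceeds $\rho t$ by (5). Either way the client is not served in time.

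**Step 3: some outer client is late.** By Step 2, each vertex $u$ has a color $a$ such that $H(u,a)$ contains an empty zone. This coloring has a monochromatic hyperedge, so some outer client has all $K$ of its zones empty.

A path from this client to a facility through one of its $K$ centers has length at least $q+2+s$. Any other such path passes through a second outer client. Every facility ends at distance at least $1+q-\rho=q-\theta$ from all outer clients, so that path has length at least $3q-\theta$. Both lengths exceed $\rho q$ by (4), a contradiction. □

### 4.4 Hardness for Powers of the Distance

We return to vertex destinations and the instance $I(\psi,s,q)$. Feige [7] showed that, for some constant $0<\gamma<1$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $\gamma m$ clauses. This holds when each clause has three distinct variables and each variable occurs exactly five times, so that $m=5n/3$.

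Let
$$\rho=\min\{3,\ 1+q,\ 1+1/s,\ 1+(2+s)/q\},\qquad \kappa=\gamma/144,\qquad \eta=\gamma\kappa^3/2 .$$
Call a facility or client *late* if its time is at least $\rho$.

**Lemma 4.3** *Suppose every assignment falsifies at least $\gamma m$ clauses. Then in every solution, at least an $\eta$ fraction of one of three classes is late: the facilities, the inner clients, or the outer clients.*

**Proof.** Suppose not. Call a block *bad* if either of the following holds:

- at least a $\gamma^2/4$ fraction of its inner clients are late;
- more than $\kappa n$ late facilities end in it or on outer clients adjacent to it.

There are $2n^2$ facilities, and each counts for at most three blocks. So the number of bad blocks is at most
$$4\eta n/\gamma^2+6\eta n/\kappa\le\gamma n/6 .$$
Their variables occur in at most $\gamma m/2$ clauses.

Consider a good block with $b$ empty stars. By (F1), at most $2n+\kappa n$ facilities end in it. After setting aside one facility per occupied star, at most $b+\kappa n$ remain. Call a star *spoiled* if it holds at least two facilities or is adjacent to an occupied inner client. At most $6(b+\kappa n)$ stars are spoiled.

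Define each team's assignment as in Lemma 4.2. Each assignment falsifies at least $\gamma m-30(b+\kappa n)$ clauses that involve no spoiled star of its team. By (F2), one such clause from each team gives a late inner client. Since the block is good, $30(b+\kappa n)>\gamma m/2$. That is, $b>3\kappa n$.

By (F1), a facility on an outer client is late. Each outer client is adjacent to at most one star of the block, so at most $\kappa n$ of its stars are adjacent to an occupied outer client. Hence one of its teams has at least $\kappa n$ stars that are empty and adjacent to no occupied outer client. Declare that team's literal false. Set the variables of bad blocks arbitrarily.

At least $\gamma m/2$ falsified clauses involve only good blocks. By (F3), each gives at least $(\kappa n)^3$ late outer clients. These make up at least an $\eta$ fraction of all outer clients, a contradiction. □

**Proof of Theorem 1.4.** At $s=1/\varphi$ and $q=\varphi$ we have $\rho=\varphi^2$. Choose nearby rationals with $\rho^p\ge\varphi^{2p}/2$. Give the facilities, inner clients and outer clients the respective weights
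$$\frac1{2n^2},\qquad\frac1{nm^2s^p},\qquad\frac1{mn^3q^p}.$$
These can be scaled to polynomially bounded integers. If $\psi$ is satisfiable, Lemma 4.1 gives cost at most 3. In the other case, Lemma 4.3 shows that every solution costs at least $\eta\rho^p\ge\eta\varphi^{2p}/2$. The theorem follows with $c=\eta/7$. □

## 5 Concluding Remarks

For vertex destinations, Theorem 1.2 leaves no gap. In the edge model with arbitrary facility speeds, the threshold lies between $\rho^*\approx2.343$ and $(\sqrt{33}-1)/2\approx2.372$ unless $P=NP$. We do not know whether several facility speeds raise it above $\rho^*$.

Theorem 1.4 says nothing for $p=1$. It remains open whether facility weights make total movement harder to approximate, and whether the best ratio for the weighted $\ell_p$ norm of the movements tends to $\varphi^2$ as $p$ grows.
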